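# Source Extraction Without Permutation Ambiguity: A Dichotomy for One-Unit Methods

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the cost of extracting one prescribed source from a prewhitened real mixture of $N$ independent sources with nonzero kurtoses. The cost is the number of evaluations of $\mathrm{E}\{\mathbf z\,\phi(\mathbf w^T\mathbf z)\}$, the basic step of one-unit algorithms, where $\phi$ is a polynomial of degree at most $N^{1/3}$ or a smooth function such as $\tanh$. Suppose that the source distributions lie in a known compact analytic family, that the wanted one is known and has an exponential moment, and that its kurtosis differs from the others by at least $\delta$. We prove that only two regimes exist. If the wanted distribution is isolated among its convolution powers in the family, $O(\log(N/\delta))$ evaluations suffice. Otherwise the cost is $\min\{\sqrt N,\delta^{-2}\}$ up to logarithmic factors. The lower bound holds for all adaptive randomized methods, with polynomial evaluations answered exactly and the others up to an error smaller than any power of $1/N$. Binary and generalized Gaussian models fall in the first regime, gamma and Poisson models in the second. When the kurtoses are bounded away from zero and infinity, one product with the fourth-order blind identification (FOBI) matrix restores the logarithmic cost, given only a rough guess of the wanted kurtosis.**

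***Index Terms*—Blind source extraction, convolution semigroups, cumulants, independent component analysis (ICA), kurtosis, permutation ambiguity, query complexity.**

## I. Introduction

A prewhitened instantaneous mixture of $N$ independent real sources can be written as

$$\mathbf z=\mathbf{Qs}\tag{1}$$

where $\mathbf Q$ is an unknown orthogonal matrix with columns $\mathbf a_1,\ldots,\mathbf a_N$. To extract source $k$ is to find a unit vector $\mathbf w$ close to $\pm\mathbf a_k$, so that the output $y=\mathbf w^T\mathbf z$ is close to $\pm s_k$. One-unit algorithms such as FastICA [9] and RobustICA [16] search for $\mathbf w$ by repeatedly evaluating $\mathrm E\{\mathbf z\phi(y)\}$ for a nonlinearity $\phi$. They find some source quickly, but the initial point decides which one. A user who needs a particular source may have to deflate [6] up to $N-1$ times.

Zarzoso, Comon, and Phlypo [17] showed that rough guesses of the source kurtoses remove this ambiguity: the global maximum of a weighted sum of output kurtoses delivers the sources in a chosen order. One of their motives was to save computation when a single source is wanted. Their contrast nevertheless involves all $N$ outputs, and they left single-source extraction open. Other methods target a kurtosis sign [16] or a kurtosis range [18], or seek the dominant source by random restarts [1], [11]. Convergence to the source of interest remains a central difficulty [10]. The FOBI matrix [5] turns the task into an eigenvector problem. For general symmetric matrices of large dimension and eigenvalue gap $\delta$, however, even the leading eigenvector takes on the order of $\delta^{-1/2}\log N$ products [14].

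A criterion computed from the distribution of one output cannot always single out the wanted source. If $s_1$ and $s_2$ are identically distributed and $s_3$ is distributed as $(s_1+s_2)/\sqrt2$, then a source and a mixture receive the same score. The question is therefore what an algorithm can do by combining several evaluations, and how many it needs.

This paper answers that question, up to logarithmic factors, for analytic source models with nonzero kurtoses. The answer depends on the relation in the example above, extended to convolutions of fractional order (Section III). If the model has no convolution powers of the wanted distribution close to it, a new algorithm extracts the source with logarithmically many evaluations (Section IV). If it has, no choice of polynomial or smooth nonlinearities avoids a polynomial cost (Section V). Section VI treats unknown models and shows that one statistic of the whole observation vector removes the obstruction.

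## II. Preliminaries and Assumptions

All sources have zero mean and unit variance. We write $\kappa_{r,j}$ for the $r$th cumulant of $s_j$ and $\kappa_j=\kappa_{4,j}$ for its kurtosis. By independence, the cumulant vector with $r-1$ copies of $y$ is

$$\mathbf c_r(\mathbf w)=\mathrm{Cum}\{y,\ldots,y,\mathbf z\}=\sum_j\kappa_{r,j}(\mathbf a_j^T\mathbf w)^{r-1}\mathbf a_j .\tag{2}$$

An *evaluation* takes a unit vector $\mathbf w$ and a function $\phi$, and returns $\mathrm E\{\phi(y)\}$ and $\mathrm E\{\mathbf z\phi(y)\}$. Two kinds of functions are admitted.

- *Polynomials* of degree at most $K=\lfloor N^{1/3}\rfloor$. The answer is exact.
- *Smooth functions*, meaning that $\phi'(u)=\int e^{itu}\mu(dt)$ with $\|\phi\|=\int e^{\sqrt{|t|}}|\mu|(dt)<\infty$. The answer may have an arbitrary error of norm at most $\exp(-N^{1/20})\|\phi\|$.

The second kind includes $\tanh u$, $ue^{-u^2/2}$, their derivatives, and their dilations. The identity

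$$\mathrm E\{\mathbf zy^n\}=\sum_{i=1}^n\binom ni\mathrm E\{y^{n-i}\}\,\mathbf c_{i+1}(\mathbf w)\tag{3}$$

gives $\mathbf c_r(\mathbf w)$ from $r-1$ evaluations, and $\phi(u)=u^3-3u$ gives $\mathbf c_4(\mathbf w)$ from one. Vectors of other norms are handled by homogeneity.

A *method* chooses its evaluations adaptively, may use randomness, and may perform any measurable computation in between. It has *accuracy* $\epsilon$ if its output is a unit vector within $\epsilon$ of $\pm\mathbf a_k$. Line searches, deflation, parallel extraction, and Jacobi rotations based on output cumulants all fit this description.

*1) First Assumption (A1):* The moduli $|\kappa_j|$ lie between two known positive constants.

*2) Second Assumption (A2):* Numbers $\alpha$ and $\delta\in(0,1]$ are known such that the wanted source satisfies $|\kappa_k-\alpha|\le\delta/2$, while $|\kappa_j-\alpha|\ge\delta$ for $j\ne k$.

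*3) Third Assumption (A3):* Every source distribution belongs to a known family $\{\nu_\theta:\theta\in\Theta\}$, where $\Theta$ is a finite union of compact boxes in $\mathbb R^d$. Every cumulant $\kappa_r(\theta)$ is real analytic in a neighborhood of $\Theta$, and the kurtosis $\kappa(\theta)$ has no zero on $\Theta$. The wanted source has a known distribution $\nu^*$ in the family, with kurtosis $\alpha$ and a finite exponential moment $\mathrm E\{e^{a|s_k|}\}$ for some $a>0$.

Assumption A3 implies A1. The constants $c$, $C$ and those in $O(\cdot)$ depend only on the bounds in A1 and, where they are used, on the family and $\nu^*$.

## III. Dichotomy

Let a standardized distribution have cumulants $\kappa_r$. For $\omega>0$, its $\omega$th *convolution power*, when it exists, is the distribution with cumulants $\omega^{1-r/2}\kappa_r$, $r\ge2$. For integer $\omega$ this is the standardized sum of $\omega$ independent copies. Define the *shape coefficients*

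$$\beta_r=\kappa_r/|\kappa_4|^{(r-2)/2},\qquad r\ge3.\tag{4}$$

In particular, $\beta_4$ is the kurtosis sign. Two distributions are convolution powers of each other exactly when all their shape coefficients agree.

Let $\mathcal K$ be the set of kurtoses of those members of the family that are convolution powers of $\nu^*$, up to a change of sign of the variable. It contains $\alpha$. Let $q(N,\delta)$ be the least number of evaluations with which some method attains accuracy $1/3$ with probability at least $2/3$, for all mixtures satisfying A2 and A3 and all admissible errors.

*Proposition 1 (main result):* Under A2 and A3, there are $N_0$ and $\delta_0>0$ such that the following holds for $N\ge N_0$ and $\delta\le\delta_0$.

1. If $\alpha$ is an isolated point of $\mathcal K$, then
$$q(N,\delta)\le C\log(N/\delta).$$
2. Otherwise,
$$c\min\{\sqrt{N/\log N},\ \delta^{-2}\}\le q(N,\delta)\le C\min\{\sqrt N,\ \delta^{-2}\log N\}.$$

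Part A of the Appendix derives this from Propositions 2–4 and the next lemma. Writing $\beta_r^*$ for the shape coefficients of $\nu^*$, set

$$D(\theta)=D_+(\theta)D_-(\theta),\qquad D_\pm(\theta)=\sum_{r=3}^R\big(\beta_r(\theta)-(\pm1)^r\beta_r^*\big)^2.\tag{5}$$

*Lemma 1:* Under A3, there is an order $R\ge4$ for which $D$ vanishes exactly at the convolution powers of $\nu^*$, up to sign. The set $\mathcal K$ is a finite union of points and closed intervals. If $\alpha$ is isolated in $\mathcal K$, there are $\rho,c_0,p>0$ such that

$$D(\theta)\ge c_0|\kappa(\theta)-\alpha|^p\quad\text{whenever}\quad|\kappa(\theta)-\alpha|\le\rho.\tag{6}$$

The criterion is easy to apply. In each example the parameter ranges over nondegenerate compact intervals on which the kurtosis is nonzero.

- *Binary sources*, used in the experiments of [17], satisfy $\kappa_4=\kappa_3^2-2$. Hence $2/\kappa_4=\beta_4\beta_3^2-1$, so $\mathcal K=\{\alpha\}$ and case 1 holds.
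- *Generalized Gaussian sources* have densities proportional to $\exp(-|u|^b)$ before scaling. The coefficient $\beta_6$ is meromorphic in $b$, equals $10/3$ at $b=1$, and tends to $100/21$ as $b\to\infty$. Thus $\mathcal K$ is finite, and case 1 holds for every wanted source with $b\ge1$.
- *Gamma sources, Poisson sources, and differences of two independent gamma variables of equal shape* each form a family of convolution powers. Case 2 holds.

The Laplace distribution belongs to the second family and to the last one. At $\delta=1/N$, extracting a Laplace source takes $O(\log N)$ evaluations among generalized Gaussian sources. It takes about $\sqrt N$ among gamma differences, even if the two families cover the same range of kurtoses.

## IV. Extraction With Logarithmic Cost

Define the *normalized coordinates* of a vector by $[\mathbf w]_j=|\kappa_j|^{1/2}\mathbf a_j^T\mathbf w$. They are unknown to the algorithm, but it can act on them, since (2) becomes

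$$[\mathbf c_r(\mathbf w)]_j=\beta_{r,j}[\mathbf w]_j^{r-1}.\tag{7}$$

Four evaluations yield the trilinear product

$$\mathbf c(\mathbf u,\mathbf v,\mathbf w)=\frac1{24}\sum_{e,e'=\pm1}ee'\,\mathbf c_4(\mathbf u+e\mathbf v+e'\mathbf w)$$

whose normalized coordinates are $\beta_{4,j}[\mathbf u]_j[\mathbf v]_j[\mathbf w]_j$.

Coordinatewise action underlies the usual convergence proofs [1], [9]. There it amplifies the largest initial coordinate, which is a matter of chance. We instead make all coordinates equal in modulus, using

$$\mathbf w\leftarrow\tfrac14\big(5\mathbf w-\mathbf c(\mathbf w,\mathbf w,\mathbf c_4(\mathbf w))\big).\tag{8}$$

This maps each normalized coordinate $\xi$ to $(5\xi-\xi^5)/4$. It is a sign iteration of the Newton–Schulz type used for matrices [8].

Started from a scaled Gaussian vector, (8) converges to a vector $\mathbf f$ with $[\mathbf f]_j=\pm1$. After changing the signs of some pairs $(\mathbf a_j,s_j)$, we may assume that $[\mathbf f]_j=1$ for all $j$. Three operations are then available.

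- The product $\mathbf u*\mathbf v=\mathbf c(\mathbf u,\mathbf v,\mathbf c_4(\mathbf f))$ multiplies normalized coordinates.
- The gate $\mathrm H(\mathbf v)=(\mathbf f+\mathbf v')/2$ approximates the indicator of the positive coordinates of $\mathbf v$. Here $\mathbf v'$ results from running (8) on $\mathbf v$, first scaled so that its coordinates lie in $[-1,1]$.
- By (7), $[\mathbf c_r(\mathbf f)]_j=\beta_{r,j}$. A single vector thus holds the $r$th shape coefficient of every source.

The algorithm has four steps. Let $\theta_j$ be the parameter of source $j$.

1. Compute $\mathbf f$.
2. From $\mathbf c_3(\mathbf f),\ldots,\mathbf c_R(\mathbf f)$, use sums and products to form $\mathbf d$ with $[\mathbf d]_j=D(\theta_j)$.
3. Draw $n=O(\log N)$ new standard Gaussian vectors $\mathbf g_i$ and form
$$\mathbf v=\frac1n\sum_{i=1}^n\mathbf c(\mathbf g_i,\mathbf g_i,\mathbf f).\tag{9}$$
As in stochastic estimation of a matrix diagonal [3], $[\mathbf v]_j$ is a coarse estimate of $\kappa_j$.
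4. Normalize and return
$$\mathrm H\big(\tfrac12c_0\delta^p\,\mathbf f-\mathbf d\big)*\mathrm H\big(\tfrac14\rho^2\mathbf f-(\mathbf v-\alpha\mathbf f)*(\mathbf v-\alpha\mathbf f)\big).\tag{10}$$

*Proposition 2:* Assume A2 and A3, with $\alpha$ isolated in $\mathcal K$, $N\ge N_0$, and $\delta\le\delta_0$. For $0<\epsilon\le1/3$, the algorithm attains accuracy $\epsilon$ with probability at least $0.9$, using $O(\log(N/\delta\epsilon))$ evaluations of polynomials of bounded degree.

This remains true if every answer has an error of at most $(\delta\epsilon/N)^C$. In particular, one record of independent samples of (1), of length polynomial in $N/\delta\epsilon$, suffices. If the family is parametrized by the kurtosis itself, the wanted source may be any member satisfying A2.

The proof is in part B of the Appendix.

## V. Lower Bound for Convolution Powers

Equation (7) suggests the obstruction: sources with equal shape coefficients respond identically to every cumulant. Their kurtoses can still be sensed through random vectors, as in (9), and through scalar products, since

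$$\mathbf u^T\mathbf v=\sum_j[\mathbf u]_j[\mathbf v]_j/|\kappa_j|.\tag{11}$$

We show that admissible nonlinearities add little to these two kinds of information, and that both are slow.

*Proposition 3:* Let $\nu^*$ have kurtosis $\alpha\ne0$ and a finite exponential moment. Suppose that its $\omega$th convolution power exists for all $\omega$ in a nondegenerate interval containing $1$. Let $N\ge N_0$ and $\delta\le\delta_0$, and consider any method with at most

$$c\min\{\sqrt{N/\log N},\ \delta^{-2}\}$$

evaluations, where $N_0$, $\delta_0$, and $c$ depend only on $\nu^*$ and the interval. Then there are a mixture and admissible answers for which the method attains accuracy $1/3$ with probability less than $1/10$. In this mixture A2 holds, the wanted source has distribution $\nu^*$, and the others are convolution powers from the interval.

Thus even exact knowledge of the wanted distribution does not help. The proof is in part C of the Appendix. It borrows the use of rotational invariance from lower bounds for principal component analysis [14], and the sequential analysis of measurements from adaptive sensing [2], [13]. The step specific to ICA is Lemma 2, which reduces all admissible nonlinearities to a common form.

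## VI. If the Source Model Is Unknown

Without A3, the kurtosis alone already matches Proposition 3 up to logarithmic factors.

*Proposition 4:* Under A1 and A2, accuracy $1/3$ is attained with probability at least $0.9$ by $O(\min\{\sqrt N,\delta^{-2}\log N\})$ exact evaluations of $\mathbf c_4$.

To do better in general, one must go beyond the evaluations of Section II. The FOBI matrix [5] is

$$\mathbf M=\mathrm E\{\|\mathbf z\|^2\mathbf{zz}^T\}-(N+2)\mathbf I=\sum_j\kappa_j\mathbf a_j\mathbf a_j^T.$$

A product with $\mathbf M$ takes one pass over the data, but it involves $\|\mathbf z\|^2$, which is not a function of a single output. Applied to $\mathbf f$, it gives $[\mathbf{Mf}]_j=\kappa_j$ for every $j$.

*Proposition 5:* Under A1 and A2, one exact product with $\mathbf M$ and $O(\log(N/\delta\epsilon))$ evaluations of $\mathbf c_4$ attain accuracy $\epsilon\le1/3$ with probability at least $0.9$.

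Suppose instead of A2 that the wanted source is specified by the rank of its kurtosis, and that this kurtosis differs from all others by at least a known $\delta\le1$. Then one product and $O(\log^2(N/\delta\epsilon))$ evaluations suffice.

Both results are proven in part D of the Appendix. Proposition 5 delivers any one of the ordered outputs of [17] without computing the others.

## VII. Conclusion

For analytic source models with nonzero kurtoses, and a wanted distribution with an exponential moment, the cost of removing the permutation ambiguity in one-unit extraction is governed by convolution powers. It is at most logarithmic when the wanted distribution is isolated among its powers in the model. Otherwise it is $\min\{\sqrt N,\delta^{-2}\}$ up to logarithmic factors, and one product with the FOBI matrix makes it logarithmic again.

These results count evaluations. The record length in Proposition 2 is polynomial but has not been optimized, and no saving in running time is claimed for short records. The $O(\sqrt N)$ algorithm of Proposition 4 needs exact arithmetic. The best sample size, the remaining logarithmic gaps, and the case of complex sources are left open.

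## Appendix

### A. Proofs of Lemma 1 and Proposition 1

We use three standard facts.

- The ring of real analytic germs along a compact box is Noetherian [7].
- A compact semianalytic set has finitely many connected components [4].
- If analytic functions $F$ and $G$ on a compact semianalytic set satisfy $\{F=0\}\subset\{G=0\}$, then $|F|\ge c_0|G|^p$ there for some $c_0,p>0$. This is the Łojasiewicz inequality [4].

Each $\beta_r$ is analytic because the kurtosis does not vanish. For either choice of sign, the first fact shows that finitely many of the equations $\beta_r=(\pm1)^r\beta_r^*$ imply all of them. This provides $R$.

By the second fact, $\mathcal K=\kappa(\{D=0\})$ is a finite union of points and closed intervals. If $\alpha$ is isolated, choose $\rho$ so that $\mathcal K\cap[\alpha-\rho,\alpha+\rho]=\{\alpha\}$. The third fact, applied to $D$ and $\kappa-\alpha$ on $\{|\kappa-\alpha|\le\rho\}$, gives (6). This proves Lemma 1.

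Case 1 of Proposition 1 follows from Proposition 2. In case 2, $\mathcal K$ contains a nondegenerate interval containing $\alpha$. The $\omega$th power of $\nu^*$ has kurtosis $\alpha/\omega$, so the family contains, up to sign, all powers in an interval containing $1$. Signs can be absorbed into $\mathbf Q$. Propositions 3 and 4 give the two bounds. □

### B. Proof of Proposition 2

*Sign iteration.* The map $h(\xi)=(5\xi-\xi^5)/4$ is odd and increasing on $[-1,1]$, and it fixes $\pm1$. It satisfies $h(\xi)\ge1.14\,\xi$ on $[0,0.8]$ and $1-h(1-e)\le\frac52e^2$ for $0\le e\le0.2$. Hence a coordinate of initial modulus at least $\gamma$ comes within $\eta$ of its sign in $O(\log(2/\gamma)+\log(1/\eta))$ steps. All coordinates stay in $[-1,1]$, so all coordinates of a gate lie in $[0,1]$.

For a standard Gaussian vector $\mathbf g$, the $[\mathbf g]_j$ are independent $\mathcal N(0,|\kappa_j|)$ variables. With probability $0.99$, their moduli all lie between $c/N$ and $C\sqrt{\log N}$. After scaling, $O(\log(N/\eta))$ steps give $\mathbf f$ to within $\eta$ in each coordinate.

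*Ideal run.* Suppose first that $\mathbf f$ and all evaluations are exact. Changing the sign of a source exchanges $D_+$ and $D_-$, so step 2 gives $[\mathbf d]_j=D(\theta_j)$ with $O(1)$ evaluations.

In (9), $[\mathbf v]_j=\kappa_jX_j/n$, where $X_j$ is chi-squared with $n$ degrees of freedom. We use the standard bound

$$\mathrm E\{e^{t(X_j-n)}\}\le e^{2nt^2},\qquad|t|\le1/4.\tag{12}$$

For $0<\gamma\le1$ and $n\ge C\gamma^{-2}\log N$, it gives $\max_j|[\mathbf v]_j-\kappa_j|\le\gamma$ with probability $0.99$. We may assume $\rho\le1$, and take $\gamma=\rho/4$. There are three kinds of sources.

- For $j=k$, the arguments of the two gates in (10) are at least $c_0\delta^p/2$ and $3\rho^2/16$.
- If $\delta\le|\kappa_j-\alpha|\le\rho$, the first argument is at most $-c_0\delta^p/2$, by (6).
- If $|\kappa_j-\alpha|>\rho$, the second argument is at most $-5\rho^2/16$.

After $O(\log(N/\delta\epsilon))$ steps in each gate, the normalized coordinates of (10) are therefore within $c\epsilon/\sqrt N$ of the indicator of $k$. By A1, the output has accuracy $\epsilon/2$.

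*Errors.* The ideal run has depth $O(\log(N/\delta\epsilon))$. Each operation is Lipschitz, with a bounded constant, for the maximum norm of the normalized coordinates near the ideal values. The only exception is the single layer of products in (9), whose constant is polynomial in $N$ with probability $0.99$. Perturbations are thus amplified by at most a fixed power of $N/\delta\epsilon$, and it suffices to compute $\mathbf f$ with $\eta=(\delta\epsilon/N)^C$.

The computation including $\mathbf f$ still has logarithmic depth. Rescaling to unit vectors and using (3) cost only powers of $N$. Errors of size $(\delta\epsilon/N)^C$ in the answers, with a larger $C$, are therefore harmless. For $T$ independent samples, the sample moment tensors of orders up to $R$ have mean square Frobenius error $O(N^R/T)$. This error bounds that of the required evaluations uniformly in $\mathbf w$, which proves the claim about records.

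*Rough guess.* If $\theta=\kappa$, then $D(\kappa)=c_1(\kappa-\alpha)^p(1+o(1))$ near $\alpha$, with $c_1>0$ and $p\ge2$ even. Shrink $\rho$ until the last factor lies in $[0.9,1.1]$, use $c_1$ in place of $c_0$ in (10), and take $\delta_0\le\rho/4$. The wanted source has $D\le0.275\,c_1\delta^p$ and $|[\mathbf v]_k-\alpha|\le3\rho/8$. Sources with $\delta\le|\kappa_j-\alpha|\le\rho$ have $D\ge0.9\,c_1\delta^p$. The same argument applies. □

### C. Proof of Proposition 3

Set $\Delta=\pm3\delta/|\alpha|$, with $|\Delta|\le1/2$, and $I=[1-|\Delta|,1+|\Delta|]$. For a suitable sign and small $\delta$, all the numbers $\omega/(1+\Delta)$, $\omega\in I$, lie in the given interval.

Take as reference the $(1+\Delta)^{-1}$th power of $\nu^*$, and denote its cumulants by $\bar\kappa_r$. Source $j$ will be its $\omega_j$th power, with $\omega_j\in I$ and kurtosis $\alpha(1+\Delta)/\omega_j$. The wanted source has $\omega_k=1+\Delta$. Assumption A2 holds if

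$$|\omega_j-1|\le|\Delta|/2\quad\text{for all }j\ne k.\tag{13}$$

For a unit vector $\mathbf w$, put $\xi_j=\mathbf a_j^T\mathbf w/\sqrt{\omega_j}$, so that $|\xi_j|\le2$.

*Lemma 2:* For large $N$, every evaluation has an admissible answer whose vector part is $\sum_j\sqrt{\omega_j}F(\xi_j)\mathbf a_j$. The function $F$ and the scalar part are determined by $\phi$ and the $K+1$ numbers

$$\sum_j\omega_j\xi_j^i,\qquad0\le i\le K.\tag{14}$$

*Proof:* We have $\mathbf c_r(\mathbf w)=\sum_j\sqrt{\omega_j}\,\bar\kappa_r\xi_j^{r-1}\mathbf a_j$, and the $r$th cumulant of $y$ is $\bar\kappa_r\sum_j\omega_j\xi_j^r$. For polynomials, the lemma follows from (3).

For smooth functions, consider $\psi(u)=\sum_{r\ge2}\bar\kappa_r(iu)^r/r!$. It converges in a disc $|u|<a$, by the exponential moment assumption. For $\omega\in I$, let $\Phi_\omega$ be the characteristic function of the $\omega$th power scaled to variance $\omega$. Its Taylor series is that of $e^{\omega\psi}$, so $\Phi_\omega$ is analytic in the strip $|\mathrm{Im}\,u|<a$. Throughout this strip, $\Phi_\omega'/\Phi_\omega=\omega\,\Phi_1'/\Phi_1$.

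A zero of $\Phi_1$ of order $l$ would be a zero of $\Phi_\omega$ of order $\omega l$ for every $\omega\in I$, which is impossible. Hence $\psi$ extends analytically to the strip, and $\Phi_\omega=e^{\omega\psi}$ there. The real part of $\psi$ is bounded above for $|\mathrm{Im}\,u|\le a/2$. The Borel–Carathéodory inequality, applied along a chain of discs centered on the real axis, gives

$$|\psi(u)|\le Ce^{C|u|},\qquad|\mathrm{Im}\,u|\le a/8.$$

The constants are uniform in $\delta$, since changing $\Delta$ only rescales $\psi$ and its argument by bounded factors. Cauchy's estimates give similar bounds for $\psi'$ and $\psi''$ on the real axis.

The characteristic function of $y$ is $\Phi(t)=\exp\sum_j\omega_j\psi(t\xi_j)$. Differentiating it with respect to $\mathbf a_j^T\mathbf w$ gives $\mathrm E\{s_je^{ity}\}=-i\sqrt{\omega_j}\,\psi'(t\xi_j)\Phi(t)$. Therefore

$$\mathrm E\{\phi(y)\}=\phi(0)+\int\frac{\Phi(t)-1}{it}\,\mu(dt),\qquad \mathrm E\{s_j\phi(y)\}=-\sqrt{\omega_j}\int\frac{\psi'(t\xi_j)}{t}\,\Phi(t)\,\mu(dt).\tag{15}$$

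Let $t_0=K^{1/3}$. Bessel's inequality gives $\|\mathrm E\{\mathbf se^{ity}\}\|\le1$. Restricting both integrals to $|t|\le t_0$ thus changes each part of the answer by at most $2e^{-\sqrt{t_0}}\|\phi\|$.

For $|t|\le t_0$, the function $\xi\mapsto\psi(t\xi)/t$ is analytic and bounded by $Ce^{Ct_0}$ in the ellipse with foci $\pm2$ and semiminor axis $c/t_0$. By Bernstein's theorem [15, Th. 8.2], its Chebyshev truncation $P_t$ of degree $K$ has error at most $Ct_0e^{Ct_0-cK/t_0}$ on $[-2,2]$. The function

$$\hat\Phi(t)=\exp\Big(t\sum_j\omega_jP_t(\xi_j)\Big)$$

is determined by (14). For large $N$, it satisfies $|\hat\Phi(t)-\Phi(t)|\le|t|e^{-cK^{2/3}}$ when $|t|\le t_0$.

Use $\hat\Phi$ in the restricted integrals (15) and take real parts. Since $|\psi'(t\xi_j)/t|\le Ce^{Ct_0}$ and $\sqrt{t_0}\sim N^{1/18}$, the total error is admissible. □

From now on, evaluations are answered as in Lemma 2 and $\mathbf Q$ is uniform on the orthogonal group. Fix a method with $q$ evaluations, where $2q+1\le N$, and put $n=q+1$.

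*Lemma 3:* There is a randomized procedure with the following properties. It observes independent vectors $\mathbf h_j\sim\mathcal N(\mathbf 0,\omega_j^{-1}\mathbf I_n)$, $1\le j\le N$. It then measures adaptively at most

$$m_0=(q+1)(2q+1)+q(K+1)$$

linear forms of $\boldsymbol\omega=(\omega_1,\ldots,\omega_N)$ and returns an index $\hat J$. For every $\boldsymbol\omega\in I^N$ and every $k$, the probability that $\hat J=k$ is at least the probability that the method extracts source $k$ with accuracy $1/3$.

*Proof:* We simulate the method and reveal $\mathbf Q$ only as needed. Maintain two orthonormal lists $(\mathbf p_i)$ and $(\mathbf p_i')$ with $\mathbf{Qp}_i'=\mathbf p_i$. Given everything revealed so far, $\mathbf Q$ is uniform subject to these constraints.

Suppose that a query $\mathbf w$ leaves the span of the $\mathbf p_i$. Extend that list by Gram–Schmidt. The preimage of the new vector is uniform on the unit sphere orthogonal to the $\mathbf p_i'$. Generate it by applying Gram–Schmidt to a new standard Gaussian vector $\mathbf g$. This determines $\mathbf Q^T\mathbf w$, and hence the vector $\mathbf v'=(\sqrt{\omega_j}F(\xi_j))_j$ of Lemma 2.

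If $\mathbf v'$ leaves the span of the $\mathbf p_i'$, extend that list by Gram–Schmidt. Draw the image of the new vector uniformly on the unit sphere orthogonal to the $\mathbf p_i$. This determines the answer $\mathbf{Qv}'$. The final output is treated as one more query, without an answer. The simulation has the correct distribution.

For the $l$th Gaussian vector, use $g_j=\sqrt{\omega_j}\,h_{jl}$. By induction, every $\mathbf g$, $\mathbf v'$, $\mathbf p_i'$, and $\mathbf Q^T\mathbf w$ has coordinates $\sqrt{\omega_j}\,\zeta_j$, where $\boldsymbol\zeta$ is known to the procedure. Indeed, the induction needs only the numbers (14) and the scalar products among the at most $2q+1$ vectors $\mathbf g$ and $\mathbf v'$. These products have the form $\sum_j\omega_j\zeta_j\zeta_j'$. All of these quantities are linear forms of $\boldsymbol\omega$ with known coefficients, and there are at most $m_0$ of them.

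Let $\hat J$ maximize $|\xi_j|$ for the final output. Accuracy $1/3$ implies $(\mathbf a_k^T\mathbf w)^2\ge0.89$. Then $\xi_k^2\ge0.59$, while $\xi_j^2\le0.22$ for $j\ne k$, so $\hat J=k$. □

*A random mixture.* Assume that $n\Delta^2\le1$. Put $\lambda=4\sqrt{\ln N}\,\mathrm{sign}(\Delta)$ and $\sigma=\Delta/\lambda$, and write $\omega=1+\sigma u$. The interval $I$ corresponds to $|u|\le|\lambda|$, and the wanted source to $u=\lambda$. On $\mathbb R\times\mathbb R^n$, define

$$\Gamma(u,\mathbf h)=\exp\big\{-\tfrac12u^2-\tfrac12\omega(\|\mathbf h\|^2-n)\big\},\qquad b(\mathbf h)=-\tfrac12\sigma(\|\mathbf h\|^2-n).$$

Let $\mathsf R$ be the probability distribution proportional to $\Gamma$ on $\{|u|\le|\lambda|\}$. Let $\mathsf G$ be the one proportional to $\Gamma$ on $\{|b|\le|\lambda|/2\}$. They have the following properties.

a) Under $\mathsf R$, given $u$, the vector $\mathbf h$ is $\mathcal N(\mathbf 0,\omega^{-1}\mathbf I_n)$. The density of $u$ is proportional to $\exp\{-u^2/2+n(\omega-1-\ln\omega)/2\}$. The second term lies in $[0,1/2]$, because $0\le\omega-1-\ln\omega\le\Delta^2$ on $I$. Hence $\mathsf R(|u|>|\lambda|/2)\le4N^{-2}$.

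b) Under $\mathsf G$, given $\mathbf h$, the variable $u$ is $\mathcal N(b,1)$. Hence $\mathsf G(|u|>|\lambda|)\le2N^{-2}$.

c) Let $\omega\in I$ and $\mathbf h\sim\mathcal N(\mathbf 0,\omega^{-1}\mathbf I_n)$, and put $X=\omega\|\mathbf h\|^2$. Then $|b|\le\sigma|X-n|+1/|\lambda|$. By (12) with $t=\pm\Delta/2$, the event $|b|>|\lambda|/2$ has probability at most $2e^{-\lambda^2/8+1/2}\le4N^{-2}$.

The two distributions agree after conditioning on their common domain, so their total variation distance is at most $4N^{-2}$. The same properties show that the density $\pi$ of $u$ under $\mathsf G$ satisfies

$$\pi(\lambda)\ge(1-4N^{-2})^2\,\frac{e^{-1/2}e^{-\lambda^2/2}}{\sqrt{2\pi}}\ge\frac{e^{-\lambda^2/2}}{2\sqrt{2\pi}}.\tag{16}$$

Choose the wanted index $J$ uniformly. Set $u_J=\lambda$, with $\mathbf h_J$ as in Lemma 3, and draw the other pairs $(u_j,\mathbf h_j)$ independently from $\mathsf R$. Condition (13) holds with probability $1-O(1/N)$.

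Write $b_j=b(\mathbf h_j)$. The variable $\lambda b_J=-\Delta(\|\mathbf h_J\|^2-n)/2$ has mean at most $n\Delta^2\le1$ and variance at most $2n\Delta^2\le2$. By Chebyshev's inequality, $\lambda b_J\le16$ with probability at least $0.99$.

Let $\mathrm P_0=\mathsf G^{\otimes N}$, and let $\mathrm P_j$ be $\mathrm P_0$ conditioned on $u_j=\lambda$. Given $J=j$, our experiment is within $4/N$ of $\mathrm P_j$ in total variation. For observations that cannot arise from any $\boldsymbol\omega\in I^N$, extend the procedure arbitrarily.

*Adaptive measurements.* Let the procedure finish by measuring $\omega_{\hat J}$, and put $m=m_0+1$. We may assume that $m\le N$. After orthonormalizing and padding, the procedure measures $\mathbf r_t^T\mathbf u$ for $t=1,\ldots,m$. The vectors $\mathbf r_t$ are orthonormal, and each is determined by the past. The past includes all the $\mathbf h_j$ and the random seed.

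Under $\mathrm P_0$, given the $\mathbf h_j$, the variables $\mathbf r_t^T(\mathbf u-\mathbf b)$ are independent standard Gaussians. Fix $j$ and put

$$\ell_t=\sum_{i\le t}r_{ij}^2,\qquad M_t=\sum_{i\le t}r_{ij}\,\mathbf r_i^T(\mathbf u-\mathbf b).$$

After $t$ measurements, the conditional distribution of $u_j$ is $\mathcal N(b_j+M_t,\,1-\ell_t)$.

Let $\tau$ be the last $t\le m$ with $\ell_t\le\lambda^{-2}$. This is a stopping time, since $\ell_{t+1}$ is known at time $t$. Put $A_j=\{\tau<m\}$. If $\hat J=j$, then $\ell_m=1$, so $A_j$ occurs. The values of $\ell_m$ sum to $m$ over all $j$, and therefore

$$\sum_j\mathrm P_0(A_j)\le m\lambda^2.\tag{17}$$

By Bayes' rule and (16), the likelihood ratio of $\mathrm P_j$ to $\mathrm P_0$ for the observations up to time $\tau$ is

$$\frac{\exp\{-(\lambda-b_j-M_\tau)^2/(2(1-\ell_\tau))\}}{\sqrt{2\pi(1-\ell_\tau)}\;\pi(\lambda)}\le2\sqrt2\,e^{\lambda(b_j+M_\tau)}.$$

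The process $\exp(2\lambda M_t-2\lambda^2\ell_t)$ is a $\mathrm P_0$-martingale, so $\mathrm E_0\{e^{2\lambda M_\tau}\}\le e^2$. The Cauchy–Schwarz inequality gives

$$\mathrm P_j(A_j,\ \lambda b_j\le16)\le8e^{16}\sqrt{\mathrm P_0(A_j)}.$$

Averaging over $j$ and using (17), we obtain

$$\Pr(\hat J=J)\le0.01+O(1/N)+C\sqrt{m\ln N/N}.$$

Here $m=O(n^2+nN^{1/3})$. If $q\le c\min\{\sqrt{N/\log N},\delta^{-2}\}$, with $c$ and $\delta_0$ small and $N$ large, then $n\Delta^2\le1$, $m\le N$, and the right-hand side is below $0.05$. By Lemma 3, some mixture satisfying (13) has success probability below $1/10$. □

### D. Proofs of Propositions 4 and 5

*The bound $O(\delta^{-2}\log N)$.* Take $n=O(\delta^{-2}\log N)$ in (9), so that $|[\mathbf v]_j-\kappa_j|\le\delta/8$ for all $j$. Normalize and return

$$\mathrm H\big(\tfrac9{16}\delta^2\mathbf f-(\mathbf v-\alpha\mathbf f)*(\mathbf v-\alpha\mathbf f)\big).\tag{18}$$

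By A2, the argument is at least $11\delta^2/64$ in coordinate $k$ and at most $-13\delta^2/64$ in the others. The analysis of part B applies.

*The bound $O(\sqrt N)$.* We combine Prony's method with the polynomial evaluation scheme of Paterson and Stockmeyer [12]. Draw a standard Gaussian vector $\mathbf g$, and put $g_j=\mathbf a_j^T\mathbf g$, $x_j=\kappa_jg_j^2$, and $\mathbf v_i=\sum_jg_jx_j^i\mathbf a_j$. Then $\mathbf v_0=\mathbf g$ and

$$\mathbf c(\mathbf v_i,\mathbf v_l,\mathbf v_0)=\mathbf v_{i+l+1},\qquad\mathbf v_i^T\mathbf v_l=\sum_jg_j^2x_j^{i+l}.$$

With $L=\lceil\sqrt{2N}\rceil$, compute $\mathbf v_i$ and $\mathbf v_{iL}$ for $0\le i<L$. This takes $2(L-1)$ trilinear products. The scalar products of these vectors give the first $2N$ moments of the measure with masses $g_j^2$ at the points $x_j$.

Almost surely the points are distinct and the masses positive, so the moments determine the measure. They thus determine every $\kappa_j=x_j/g_j^2$, and A2 identifies $x_k$.

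Let $P$ be the polynomial of degree $N-1$ that equals $1$ at $x_k$ and $0$ at the other points. Then $\sum_jg_jP(x_j)\mathbf a_j=g_k\mathbf a_k$. Write $P$ as a polynomial in $x^L$ whose coefficients have degree less than $L$. Multiplication by $x^L$ is the map $\mathbf u\mapsto\mathbf c(\mathbf u,\mathbf v_{L-1},\mathbf v_0)$, so Horner's rule gives $g_k\mathbf a_k$ with at most $L-1$ further products. The total is at most $12(L-1)\le17\sqrt N$ evaluations. This proves Proposition 4.

*One product with $\mathbf M$.* Use (18) with $\mathbf v=\mathbf{Mf}$, whose normalized coordinates are the $\kappa_j$. Part B gives the first claim of Proposition 5.

For the second, suppose that the wanted kurtosis $\kappa_k$ is the $l$th largest. The vector $\mathbf c(\mathbf v,\mathbf f,\mathbf f)$ has normalized coordinates $|\kappa_j|$. By (11), its scalar product with $\mathrm H(\mathbf v-t\mathbf f)$ is the sum of the coordinates of that gate.

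Run the gate until it is within $1/(10N)$ of the indicator whenever $|\kappa_j-t|\ge\delta/16$. The sum is then at least $l-0.1$ for $t\le\kappa_k-\delta/16$, and at most $l-0.9$ for $t\ge\kappa_k+\delta/16$. Bisection with $O(\log(2/\delta))$ gates finds a number within $\delta/8$ of $\kappa_k$. This number satisfies A2 with $\delta/2$ in place of $\delta$, and (18) completes the extraction with the same vector $\mathbf v$. □
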